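# The Price of Measurement Error in the Nonparametric Part: Minimax Exponents for Gaussian Varying-Coefficient Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the linear coefficients of a varying-coefficient partially linear measurement error model under little or no smoothness. Given a scalar index, the covariates are normal, with bounded means and well-conditioned covariances that may depend on the index arbitrarily. The $r$ coefficient functions are Hölder of order $s\in[0,1/2]$, and their covariates carry normal errors of known nonzero covariance. We prove that, up to logarithms, the minimax error is at least $n^{-e_*}$, where
$$e_*=\max\{\theta/2+(1-\theta)s,\ 2s/(1+2s)\}$$
and $\theta\in(0,1)$ is an explicit function of the error variance and the range of the covariate variances. The bound is attained up to a factor $n^{o(1)}$ when $r=1$, and for every $r$ when $2s(1-\theta)\le\theta$. The latter condition covers $s=0$, and covers all $s$ if the reliability ratio is at least 0.3. Without these errors the exponent is $1/2$ for every $s$. Errors in the covariates of the linear part, with known covariance and finite fourth moments, do not affect these bounds. Wherever the bounds match, an adaptive LASSO selects variables down to the optimal signal strength, up to a factor $n^{o(1)}$.

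**Keywords:** Adaptive LASSO, Analytic Continuation, Measurement Errors, Minimax Lower Bound, Reliability Ratio, Semi-parametric Model

## 1 Introduction

Suppose that we observe $n$ independent copies of $(T,Y,W,\zeta)$, where
$$
\begin{cases}
Y=X^\top\beta+Z^\top\alpha(T)+\varepsilon,\\
W=X+U,\\
\zeta=Z+V.
\end{cases}\tag{1}
$$
Here $X\in\mathbb R^d$, $Z\in\mathbb R^r$ and $T\in[0,1]$, with $d$ and $r$ fixed. The errors $\varepsilon,U,V$ are centered and independent of each other and of $(X,Z,T)$. The covariances $\Sigma_u$ and $\Sigma_v$ of $U$ and $V$ are known.

Wang, Zou and Wan (2013) proposed an adaptive LASSO (ALASSO) for (1). They stated a root-$n$ oracle property when $\alpha$ is twice continuously differentiable and the conditional second moments of $(X,Z)$ are Lipschitz in $T$. In that theory, $U$ and $V$ affect only the asymptotic variance. We ask what remains when the smoothness is taken away, and find that the two errors then behave very differently.

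The smooth case has an extensive literature. Fan and Huang (2005) treated the model without errors, You and Chen (2006) allowed errors in $X$, and You, Zhou and Chen (2006) introduced a local correction for errors in $Z$. A profile criterion also needs a correction for $\alpha^\top\Sigma_v\alpha$; see Feng and Xue (2014). The criterion of Wang, Zou and Wan omits this term, and we do not rely on their theorem.

Under low smoothness, the closest results we know concern exactly observed covariates. Yatchew (1997) and Han, Ren and Zhu (2017) removed the nonparametric part by differencing. Robins *et al.* (2009) obtained the exponent $2s/(1+2s)$ for functionals whose two univariate nuisance functions have total smoothness $s$. Aronow and Lopatto (2026) and Hou and Li (2026) studied the effect of a rough design on variance and treatment effect estimation. We know of no lower bound for $\beta$ in (1) whose exponent depends on the measurement error.

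We take $(X,Z)$ to be normal given $T$, with no regularity in $T$ beyond boundedness and non-degeneracy, and we take $V$ to be normal. Let the eigenvalues of $\operatorname{Cov}(Z\mid T)$ lie in $[a,b]$, where $0<a<b$, and put $v=\|\Sigma_v\|$. The smallest possible reliability ratio is $\rho=a/(a+v)$.

The case of a merely bounded $\alpha$ already shows the effect. If $v=0$, the minimax exponent is $1/2$, whatever $\Sigma_u$ is. If $v>0$, it is a number $\theta/2$ strictly between $0$ and $1/2$. As $b\to\infty$, this number tends to
$$\frac1\pi\arccos(1-\rho).$$
Thus a reliability of one half gives the limiting exponent $1/3$. For every $v>0$, the exponent $1/2$ is restored only when $\alpha$ has Hölder smoothness $1/2$.

Several ingredients have earlier sources. Identification from observations on which the nuisance regressors vanish appears in Graham and Powell (2012), and the elimination of group-specific coefficients in Chamberlain (1992). Extrapolation in an error variance underlies SIMEX (Cook and Stefanski, 1994); ours uses a Carleman formula (Aizenberg, 1993). Duality and complex interpolation were used for functionals of mixtures by Polyanskiy and Wu (2019), following Donoho and Liu (1991). The main new step is a multiscale prior, which assigns each order of oscillation in the covariate variance to its own length scale in $T$.

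Section 2 constructs the estimator, Section 3 states the results, and Section 4 discusses their scope. The assumptions are listed in Appendix A, which also proves the upper bounds. Appendix B proves the lower bound.

## 2 Estimation method and the ALASSO penalty

Assume $v>0$. After adding independent normal noise to $\zeta$, we may take $\Sigma_v=vI_r$. Write $\ell=\log n$ and
$$\mathcal I=[a,b],\qquad \mathcal D=\{z\in\mathbb C:|z-b|<b+v\}.$$

At $Z=0$ the function $\alpha$ drops out of (1), so we would like to run least squares conditionally on $Z=0$. To reach this unobserved event, consider the weights
$$
k_z(\zeta)=\Big(\frac{z-b}{z+v}\Big)^{r/2}\exp\Big\{\frac{|\zeta|^2}{2(z+v)}\Big\},\qquad z\notin\overline{\mathcal D},
$$
using the principal branch. These weights have finite variance. The weighted moments of $(X,Z)$ continue analytically to $\mathbb C\setminus\mathcal I$, and at $z=0$ they are proportional to the moments given $Z=0$. The point $0$ lies at distance $v$ inside $\mathcal D$, and continuing over this distance is what slows estimation.

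We first use whatever smoothness $\alpha$ has. Cut $[0,1]$ into cells of equal length $h\le1/n$. From each cell containing at least $r+1$ of the $T_i$, take the first $r+1$ observations and label them $0,\dots,r$.

Form the $r\times(r+d+1)$ matrix $[G,G_x,g_y]$ whose $j$th row is $\zeta_{jj}(\zeta_j^\top,W_j^\top,Y_j)$, with $v$ subtracted from its $j$th entry. Here $\zeta_{jj}$ is coordinate $j$ of $\zeta_j$. Let $D$, $P_x$ and $P_y$ be the averages of $\det G$, $\operatorname{adj}(G)G_x$ and $\operatorname{adj}(G)g_y$ over the $r!$ orderings of observations $1,\dots,r$. Put
$$
\begin{aligned}
A(z)&=k_z(\zeta_0)\Big\{D(W_0W_0^\top-\Sigma_u)-\frac z{z+v}W_0\zeta_0^\top P_x\Big\},\\
c(z)&=k_z(\zeta_0)\Big\{DW_0Y_0-\frac z{z+v}W_0\zeta_0^\top P_y\Big\}.
\end{aligned}
$$
Let $\bar A$ and $\bar c$ be their averages over the cells used, or zero if there are none.

Next we extrapolate to $z=0$. Let $\Phi$ map $\mathcal D\setminus\mathcal I$ conformally onto an annulus $\{1<|w|<R\}$, with $\partial\mathcal D$ going to the outer circle. It extends across $\partial\mathcal D$ by reflection. For an integer $N\ge0$ and a small $\eta>0$, define
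$$
\mathcal Ef=\operatorname{Re}\frac1{2\pi i}\oint_{|z-b|=b+v+\eta}f(z)\Big\{\frac{\Phi(z)}{\Phi(0)}\Big\}^N\frac{dz}z .
$$
Set $\hat A=\mathcal E\bar A$ and $\hat c=\mathcal E\bar c$. Given a bound $K$ on $|\beta|$ and a fixed $\gamma_0>0$, our estimator and its ALASSO version are
$$
\hat\beta\in\arg\min_{|x|\le K}|\hat c-\hat Ax|,\qquad
\tilde\beta\in\arg\min_x\Big\{|\hat c-\hat Ax|^2+\lambda_n\sum_{j=1}^d\frac{|x_j|}{|\hat\beta_j|^{\gamma_0}}\Big\}.
$$
The second problem is convex. After the rescaling of Zou (2006), it can be solved by LARS (Efron *et al.*, 2004).

## 3 Main results

### 3.1 The minimax exponent

Let $\mathcal P_s$ be the class given by Assumptions 1–4 in Appendix A. It consists of the conditionally normal models described above with $\alpha$ in a Hölder ball of order $s\in[0,1/2]$. Write
$$\mathcal R_n=\inf_{\check\beta}\sup_{\mathcal P_s}\big(\mathbf E|\check\beta-\beta|^2\big)^{1/2}.$$
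Constants $c,C>0$ depend only on the class, and all bounds are for sufficiently large $n$.

The function $u=\log|\Phi|/\log R$ is harmonic in $\mathcal D\setminus\mathcal I$, with boundary values $0$ on $\mathcal I$ and $1$ on $\partial\mathcal D$. Define
$$\theta=u(0),\qquad e_1=\frac\theta2+(1-\theta)s,\qquad e_2=\frac{2s}{1+2s},\qquad e_*=\max(e_1,e_2).$$

**Proposition 1.** *Let $v>0$, $\kappa=(a+v)/(b+v)$ and $\psi_\kappa(t)=[(1-t)(1-\kappa t)\{1+(1-\kappa)t\}]^{-1/2}$. Then*
$$
\theta=\frac{\int_{1-\rho}^1\psi_\kappa(t)\,dt}{\int_0^1\psi_\kappa(t)\,dt},\qquad
\frac2\pi\arccos(1-\rho)\le\theta<1 .
$$
*The lower bound is the limit of $\theta$ as $b\to\infty$.*

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $v>0$. Let $L_n=\exp(\ell^{2/3})$. There are $h,N,\eta$, depending only on $n$ and the class, such that*
$$
\sup_{\mathcal P_s}\big(\mathbf E|\hat\beta-\beta|^2\big)^{1/2}\le\delta_n:=
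\begin{cases}L_n^C\,n^{-e_*},&r=1,\\ L_n^C\,n^{-e_1},&r\ge2.\end{cases}
$$
*On the subclass where $\mathbf E(Z\mid T)=0$, the same holds with $L_n=\ell$.*

**Theorem 2.** *Suppose that Assumptions 1–4 hold and $v>0$. For some $C$, and with $\Delta=\ell^{-C}n^{-e_*}$, there are two priors on $\mathcal P_s$, one with $\beta=0$ and one with $\beta=(\Delta,0,\dots,0)^\top$, under which the total variation distance between the laws of the sample tends to zero. Consequently,*
$$\mathcal R_n\ge\Delta/4.$$
*This holds for all $d$ and $r$, even if $X$ is observed, $T$ is uniform, $\varepsilon$ is standard normal and all conditional means of the covariates vanish.*

**Corollary 1.** *Under Assumptions 1–4, the following hold.*

*(a) If $v>0$, and either $r=1$ or $2s(1-\theta)\le\theta$, then $\mathcal R_n=n^{-e_*+o(1)}$. The second condition holds if $s=0$ or $\rho\ge1-2^{-1/2}$.*

*(b) For every $r$, we have $\mathcal R_n=n^{-1/2+o(1)}$ if and only if $v=0$ or $s=1/2$.*

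To show the size of the effect, Table 1 evaluates the exponent in the limit $b\to\infty$. The entries apply to every $r$, and a finite $b$ can only increase them.

Table 1: Limiting minimax exponents

| Reliability $\rho$ | 0.3 | 0.5 | 0.7 | 0.9 | 1 |
|---|---|---|---|---|---|
| $s=0$ | 0.253 | 0.333 | 0.403 | 0.468 | 0.5 |
| $s=1/4$ | 0.377 | 0.417 | 0.452 | 0.484 | 0.5 |

### 3.2 Variable selection

Theorem 2 excludes uniform root-$n$ consistency, and hence a uniform oracle property, whenever $v>0$ and $s<1/2$. It also shows that no method can reliably detect coefficients of size $\ell^{-C}n^{-e_*}$. Under the conditions of Corollary 1(a), the ALASSO reaches this threshold up to a factor $n^{o(1)}$.

**Theorem 3.** *Under the conditions of Theorem 1, let $\lambda_n=(\ell\delta_n)^{1+\gamma_0}$. Then $\Pr(\operatorname{sgn}\tilde\beta=\operatorname{sgn}\beta)\to1$, uniformly over the members of $\mathcal P_s$ whose nonzero coefficients satisfy $|\beta_j|\ge\ell^2\delta_n$.*

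## 4 Discussion

Errors in $X$ can be removed by subtracting $\Sigma_u$. Errors in $Z$ conceal the observations on which $\alpha$ has little effect, and they cost a power of $n$ when $\alpha$ is rough.

One regime remains open. If $r\ge2$ and $\theta/\{2(1-\theta)\}<s<1/2$, our results only place the exponent between $e_1$ and $e_2$. This regime requires a reliability ratio below 0.293.

The lower bound extends to any larger model. The upper bound uses normality and knowledge of $a,b,s,\Sigma_u,\Sigma_v$. It also needs $a>0$, so $Z$ cannot contain an intercept. We make no claim about the finite sample performance of the estimator.

## A Assumptions and proofs of the upper bounds

Fix $0<a<b$, $s\in[0,1/2]$ and $K>\max(1,b,1/a)$. The class $\mathcal P_s$ consists of the models (1) that satisfy the following assumptions.

1. $T$ has a density on $[0,1]$ with values in $[1/K,K]$.
2. Given $T$, the vector $(X,Z)$ is normal. Its mean has norm at most $K$, its covariance has eigenvalues in $[1/K,K]$, and $\operatorname{Cov}(Z\mid T)$ has eigenvalues in $[a,b]$. The dependence on $T$ need only be measurable.
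3. $|\beta|\le K$, and $\alpha$ is measurable with $|\alpha(t)|\le K$ and $|\alpha(t)-\alpha(t')|\le2K|t-t'|^s$ for $t\ne t'$.
4. $V\sim N(0,\Sigma_v)$ with $\Sigma_v$ fixed, $\mathbf E\varepsilon^2\le K$, and $U$ has a fixed law with finite fourth moments.

*Proof of Proposition 1.* Put $t=(z+v)/(a+v)$. The interval $\mathcal I$ becomes $[1,1/\kappa]$, and its reflection in $\partial\mathcal D$ becomes $[-\infty,-1/(1-\kappa)]$.

By the Schwarz–Christoffel formula, $F(t)=\int_t^1\psi_\kappa$ maps the upper half-plane onto a rectangle whose vertical sides are the images of these two intervals. Reflection in $\partial\mathcal D$ exchanges the two sides, so the upper semicircle maps onto the midline. Hence $u=\operatorname{Re}F(t)/F(0)$, extended symmetrically to the lower half-disc. The point $z=0$ corresponds to $t=1-\rho$, which gives the formula.

The ratio $\psi_0^2/\psi_\kappa^2=(1-\kappa t)\{1-\kappa t/(1+t)\}$ decreases on $[0,1]$. The normalized density $\psi_\kappa$ therefore gives $[1-\rho,1]$ at least the mass that the normalized $\psi_0$ gives it, namely $(2/\pi)\arccos(1-\rho)$. The limit follows by dominated convergence. □

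The same representation shows that $u$ decreases on $[0,a]$ and that
$$
u=O(\eta)\ \text{ within distance }\eta^2\text{ of }\mathcal I,\qquad
u=1+O(\eta)\ \text{ within distance }\eta\text{ of }\partial\mathcal D. \tag{2}
$$

**Lemma 1.** *The functions $M_{xx}(z)=\mathbf E(XX^\top k_z\mid T)$ and $M_{xz}(z)=\mathbf E(XZ^\top k_z\mid T)$ continue analytically to $\mathbb C\setminus\mathcal I$, and*
$$cI_d\preceq M_{xx}(0)\preceq CI_d,\qquad M_{xz}(0)=0.$$
*Let $\mu=\mathbf E(Z\mid T)$. At distance $\eta^2$ from $\mathcal I$, both functions are bounded by $\eta^{-C}\exp(C|\mu|^2/\eta^2)$. On $|z-b|=b+v+\eta$, the same bound holds for $\mathbf E\{(1+|X|+|Z|+|\zeta|)^4|k_z|^2\mid T\}$.*

*Proof.* Condition on $T$. Let $Q=(X^\top,Z^\top)^\top$ have mean $\mu_Q$ and covariance $S$. Put $S_z=\operatorname{Cov}(Q,Z)$ and $\Gamma=\operatorname{Cov}(Z)$, with eigenvalues $\gamma_j$.

For real $z<-v$, weighting by $k_z$ amounts to conditioning on $\zeta+V'=0$, where $V'\sim N(0,-(z+v)I_r)$ is independent. The covariance of $\zeta+V'$ is $\Gamma-zI_r$. Writing $\Omega_z=(\Gamma-zI_r)^{-1}$ and $x^{\otimes2}=xx^\top$, we obtain
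$$
\mathbf E(QQ^\top k_z)=\prod_{j=1}^r\Big(\frac{z-b}{z-\gamma_j}\Big)^{1/2}\exp\Big(-\frac{\mu^\top\Omega_z\mu}2\Big)
\Big\{S-S_z\Omega_zS_z^\top+(\mu_Q-S_z\Omega_z\mu)^{\otimes2}\Big\}.
$$
The right side is analytic off $\mathcal I$ and has the stated bound. At $z=0$, its scalar factor lies in $[c,C]$ and the expression in braces is $\mathbf E(QQ^\top\mid Z=0)$.

Finally,
$$
\operatorname{Re}\frac1{z+v}-\frac1{2(b+v)}=\frac{(b+v)^2-|z-b|^2}{2(b+v)|z+v|^2}. \tag{3}
$$
On the outer circle, $|k_z|^2$ times the density of $\zeta$ is therefore at most $\eta^{-C}\exp(-c\eta|\zeta|^2+C|\mu||\zeta|)$. Since $\mathbf E(|Q|^4\mid\zeta)\le C(1+|\zeta|^4)$, the last assertion follows. Identity (3) also shows that $\mathbf E(QQ^\top k_z)$ is analytic outside $\overline{\mathcal D}$, so the formula holds throughout that region. □

*Proof of Theorem 1.* Take $\eta=\ell^{-1/3}$ in general, and $\eta=1/\ell$ when $\mu=0$. The bounds in Lemma 1 are then at most $L_n^C$.

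Put $\tau=R^{-N}$ and suppose that $\tau\ge1/n$. By (2), the kernel of $\mathcal E$ is at most $L_n^C\tau^{\theta-1}$ in modulus. If $f$ is analytic off $\mathcal I$ and $f(0)$ is real, the residue theorem and (2) give
$$
|\mathcal Ef-f(0)|\le L_n^C\tau^\theta\sup_{\operatorname{dist}(z,\mathcal I)=\eta^2}|f(z)|. \tag{4}
$$

Condition on all the $T_i$, and consider one cell. The rows of $[G,G_x,g_y]$ are independent. The determinant and the products with the adjugate are multilinear in these rows, so their expectations are found by replacing each row by its mean. Averaging over the orderings gives
$$\mathbf ED=\frac1{r!}\mathbf E\det(Z_1,\dots,Z_r)^2\ge a^r.$$
The inequality follows by applying $\mathbf EZ_jZ_j^\top\succeq aI_r$ to one column at a time.

Entry $j$ of $\mathbf E\{g_y-G_x\beta-G\alpha(T_0)\}$ equals $\mathbf E(Z_{jj}Z_j^\top)\{\alpha(T_j)-\alpha(T_0)\}$. Hence the vector
$$\varpi=\mathbf E\{D\alpha(T_0)-P_y+P_x\beta\}$$
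satisfies $|\varpi|\le Ch^s$. Independence of the rows also shows that $D,P_x,P_y$ have bounded second moments.

Gaussian integration by parts in $V$ gives $\mathbf E(XV^\top k_z)=\{v/(z+v)\}\mathbf E(X\zeta^\top k_z)$. Thus $\{z/(z+v)\}\mathbf E(W\zeta^\top k_z)=M_{xz}(z)$. Observation $0$ is independent of the others, so
$$
\mathbf EA(z)=M_{xx}(z)\mathbf ED-M_{xz}(z)\mathbf EP_x,\qquad
\mathbf E\{c(z)-A(z)\beta\}=M_{xz}(z)\varpi .
$$
At $z=0$, the continuation of the first function lies between $cI_d$ and $CI_d$, and that of the second vanishes.

Let $n'$ be the number of cells used. By Lemma 1 and (4), there is a matrix $cI_d\preceq A_0\preceq CI_d$ such that
$$
\|\mathbf E\hat A-A_0\|\le L_n^C\tau^\theta,\qquad |\mathbf E(\hat c-\hat A\beta)|\le L_n^Ch^s\tau^\theta .
$$
Independence across cells and Minkowski's inequality bound the standard deviations of the entries of $\hat A$ and $\hat c$ by $L_n^C\tau^{\theta-1}/\sqrt{n'}$.

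Take $\tau\le L_n^{-C'}$, with $C'$ large enough that $\|\mathbf E\hat A-A_0\|\le c/2$. The definition of $\hat\beta$ gives
$$
\frac c2|\hat\beta-\beta|\le2|\hat c-\hat A\beta|+2K\|\hat A-\mathbf E\hat A\|.
$$

Now remove the conditioning. Assumption 1 gives $\mathbf En'\ge cn(nh)^r$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so $\operatorname{Var}n'\le\mathbf En'$ and $\Pr(n'<\mathbf En'/2)\le4/\mathbf En'$. Since $|\hat\beta-\beta|\le2K$,
$$
\big(\mathbf E|\hat\beta-\beta|^2\big)^{1/2}\le L_n^C\Big\{h^s\tau^\theta+\frac{\tau^{\theta-1}}{\sqrt{n(nh)^r}}\Big\}.
$$
The choice $h=1/n$, $\tau\asymp n^{s-1/2}L_n^{-C'}$ gives the exponent $e_1$. If $r=1$ and $e_2>e_1$, the choice $h\asymp n^{-2/(1+2s)}$, $\tau\asymp L_n^{-C'}$ gives $e_2$. □

*Proof of Corollary 1.* We have
$$(1+2s)(e_1-e_2)=(1-2s)\{\theta/2-(1-\theta)s\},$$
and $\rho\ge1-2^{-1/2}$ implies $\theta\ge1/2$. Part (a) follows from Theorems 1 and 2.

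If $v>0$, then $e_*<1/2$ for $s<1/2$, while $e_1=e_*=1/2$ for $s=1/2$. If $v=0$, add normal noise of arbitrarily small variance to $Z$ and apply Theorem 1; by Proposition 1, $\theta\to1$ as this variance tends to zero. The lower bound $c/\sqrt n$ comes from the normal linear submodel with $\alpha=0$. □

*Proof of Theorem 3.* Put $t_n=\ell\delta_n$. By Theorem 1 and its proof, $|\hat\beta-\beta|$ and $|\hat c-\hat A\beta|$ are $o_P(t_n)$ uniformly. With probability tending to one, the singular values of $\hat A$ lie in $[c,C]$. The penalty weights $\lambda_n/|\hat\beta_j|^{\gamma_0}$ are then $o(t_n)$ on the support of $\beta$ and at least $t_n$ off it.

By strong convexity, the minimizer restricted to the support is within $o_P(t_n)$ of $\beta$, so it has the correct signs. The gradient of the squared loss at this point is $o_P(t_n)$. It therefore satisfies the optimality conditions of the unrestricted problem, whose minimizer is unique. □

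## B Proof of the lower bound

In this appendix, $x\lesssim y$ means $x\le\ell^Cy$.

It suffices to treat $d=r=1$ with $X$ observed. Indeed, work in an eigenbasis of $\Sigma_v$ and keep a coordinate with error variance $v$. The other coordinates of $X$ and $Z$ can be taken independent $N(0,1)$ and $N(0,b)$ with zero coefficients. They, their errors and $U$ can all be simulated.

Let $T$ be uniform, $Z\sim N(0,\gamma)$, $X\mid Z\sim N(\xi Z,1)$ and $\varepsilon\sim N(0,1)$. Write $\phi_\gamma$ for the $N(0,\gamma)$ density and $\phi=\phi_1$. The density of $o=(x,y,\zeta)$ is
$$
p(o;\beta,\alpha,\xi,\gamma)=\int\phi(x-\xi z)\,\phi(y-\beta x-\alpha z)\,\phi_v(\zeta-z)\,\phi_\gamma(z)\,dz. \tag{5}
$$
We use only $|\beta|,|\alpha|,|\xi|\le\ell^{-4}$ and $\gamma\in\mathcal I$, so Assumption 2 holds. For a signed measure $H$ in $(\xi,\gamma)$, write $p(\beta,\alpha;H)=\int p\,dH$.

We may let each observation draw its own $(\xi,\gamma)$ from a probability measure that depends on $T$. To see this, split $[0,1]$ into $n^3$ equal intervals. Use one independent uniform variable on each interval to generate $(\xi(T),\gamma(T))$ with the required law. This is a prior on designs satisfying Assumption 2. It reproduces the independent draws unless two of the $T_i$ share an interval, an event of probability at most $1/n$.

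Define
$$
p_*(o)=\exp\Big\{-\frac12\Big(x^2+y^2+\frac{\zeta^2}{b+v}\Big)-\frac{|o|^2}{\ell^2}\Big\},\qquad \|g\|_*^2=\int\frac{g^2}{p_*}.
$$
Let $M=\lceil2/\theta\rceil$ and $\tau_j=2^{-j}$. The next lemma expresses a change in $\beta$ through changes in $\alpha$, paired with design perturbations that become harder to detect as $j$ grows.

**Lemma 2.** *Suppose $\tau_J\ge1/n$. On $[-\ell^{-4},\ell^{-4}]\times\mathcal I$ there are a probability measure $G_0$ and signed measures $H_{jm}$ of total mass zero, for $0\le j\le J$ and $1\le m\le M$, with the following properties, uniformly in $|\beta|,|\alpha|\le\ell^{-4}$.*

*(i) $p_*\lesssim p(\beta,\alpha;G_0)$ and $|H_{jm}|\lesssim G_0$.*

*(ii) For each derivative $\partial$ in $(\beta,\alpha)$ of order $0,\dots,M+1$,*
$$\|\partial p(\beta,\alpha;G_0)\|_*\lesssim1,\qquad \|\partial p(\beta,\alpha;H_{jm})\|_*\lesssim\tau_j.$$

*(iii) For each $m$,*
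$$\Big\|\partial_\beta^mp(\beta,\alpha;G_0)-\sum_{j=0}^J\tau_j^{-\theta}\partial_\alpha^mp(\beta,\alpha;H_{jm})\Big\|_*\lesssim\tau_J^{1-\theta}.$$

*Proof. Step 1: complex variances.* Let $\mathcal D'=\{|\gamma-b|\le b+v-1/\ell\}$. The density (5) is centered normal, and its covariance $\Sigma$ is a polynomial in the parameters. For $\gamma\in\mathcal D'$ we have $|\gamma+v|\ge1/\ell$ and
$$\Sigma=\operatorname{diag}(1,1,\gamma+v)+O(\ell^{-4}),\qquad \Sigma^{-1}=\operatorname{diag}\{1,1,(\gamma+v)^{-1}\}+O(\ell^{-2}).$$
Thus $p$ continues analytically to $\gamma\in\mathcal D'$. The quantity (3) is at least $c/\ell$ there. Consequently, every derivative of fixed order in $(\beta,\alpha,\xi)$ satisfies
$$
\sup_{\gamma\in\mathcal D'}|\partial p(o)|\lesssim p_*(o)^{1/2}\exp(-c|o|^2/\ell). \tag{6}
$$
The right side has $\|\cdot\|_*$-norm $\lesssim1$. At $\gamma=b$ the error in $\Sigma^{-1}$ is $O(\ell^{-4})$, so $p\ge cp_*$ there.

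*Step 2: interpolation.* Let $f$ be continuous on $\mathcal D'$, analytic inside and real on the real axis. Write $\|f\|_E$ for its supremum norm on a set $E$.

The Taylor polynomial of $f$ at $b$, of degree $O(\ell)$, approximates it on $\mathcal I$ to within $\|f\|_{\mathcal D'}/(3n)$. Markov's inequality for derivatives of polynomials then gives an equispaced grid $\mathcal G\subset\mathcal I$, containing $b$ and having $O(\ell^2)$ points, such that
$$\|f\|_{\mathcal I}\le2\|f\|_{\mathcal G}+\|f\|_{\mathcal D'}/n .$$

Let $\mathcal S=[0,b]\cup\{|\gamma|\le1/\ell\}$. We have $u\le\theta+C/\ell$ on $\mathcal S$ and $u\ge1-C/\ell$ on $\partial\mathcal D'$. If $\|f\|_{\mathcal I}\le1$ and $\|f\|_{\mathcal D'}\le1/\tau$, the maximum principle gives $\log|f|\le u\log(1/\tau)/(1-C/\ell)$. By homogeneity, for $1/n\le\tau\le1$,
$$
\|f\|_{\mathcal S}\le C\big(\tau^{-\theta}\|f\|_{\mathcal G}+\tau^{1-\theta}\|f\|_{\mathcal D'}\big). \tag{7}
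$$

*Step 3: an exact identity using variances below $a$.* Let $\lambda_0$ be the uniform law on $\mathcal G$. For $l\ge1$, the gamma integral gives
$$
z^{-2l}\phi_{\gamma'}(z)=\int_0^{\gamma'}\phi_\gamma(z)\,\frac{(\gamma/\gamma')^{1/2}(1/\gamma-1/\gamma')^{l-1}}{2^l(l-1)!\,\gamma^2}\,d\gamma .
$$
Hence there are positive measures $\lambda_l$ on $(0,b]$, for $0\le l\le M$, with
$$\int\phi_\gamma(z)\,d\lambda_l=z^{-2l}\int\phi_\gamma(z)\,d\lambda_0,\qquad\int\gamma^l\,d\lambda_l\le C.$$
Let $\mathcal F_lf$ be the $\lambda_l$-integral of $f$ minus its Taylor polynomial at $0$ of degree $\max(l-1,0)$. This functional vanishes on constants, and Cauchy's estimates give $|\mathcal F_lf|\lesssim\|f\|_{\mathcal S}$.

Expand $x^m=\{\xi z+(x-\xi z)\}^m$, and write the powers of $x-\xi z$ in Hermite polynomials. This gives constants $c_{mik}$ such that
$$
x^m\phi(x-\xi z)=\sum_{\substack{0\le k\le i\le m\\ i+k\text{ even}}}c_{mik}\,\xi^{m-i}z^{m-2l}\,\partial_\xi^k\phi(x-\xi z),\qquad l=\frac{i+k}2 .
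$$
In (5), the operators $\partial_\beta^m$ and $\partial_\alpha^m$ produce the same integrand apart from the factors $x^m$ and $z^m$. Also, for fixed $o$, the integrand of $\partial_\alpha^m\partial_\xi^kp$ is bounded by $C|z|^{m+k}\phi_\gamma(z)$. Its absolute integral is $O(\gamma^{(m+k)/2})$, which is both $O(\gamma^l)$ and $o(1)$ as $\gamma\to0$. Fubini's theorem therefore applies, and the subtracted Taylor polynomial is zero. We obtain
$$
\int\partial_\beta^mp\,d\lambda_0=\sum_{i,k}c_{mik}\,\xi^{m-i}\,\mathcal F_l(\partial_\alpha^m\partial_\xi^kp). \tag{8}
$$

*Step 4: returning to admissible variances.* By (7), $\mathcal F_l$ is dominated by a sum of two seminorms. The Hahn–Banach theorem splits it into two functionals, each dominated by one of them. Thus there are signed measures $\mu_{lj}$ on $\mathcal G$ with
$$
|\mu_{lj}|(\mathcal G)\lesssim\tau_j^{-\theta},\qquad
\Big|\mathcal F_lf-\int f\,d\mu_{lj}\Big|\lesssim\tau_j^{1-\theta}\|f\|_{\mathcal D'}. \tag{9}
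$$
Taking $f=1$ shows that the total mass of $\mu_{lj}$ is $\lesssim\tau_j^{1-\theta}$ in absolute value. Subtracting that mass at $b$ preserves (9), so we may assume it is zero.

Set $\mu_{l,-1}=0$ and $\nu_{lj}=\tau_j^\theta(\mu_{lj}-\mu_{l,j-1})$. Then
$$
|\nu_{lj}|\lesssim\lambda_0,\qquad \Big|\int f\,d\nu_{lj}\Big|\lesssim\tau_j\|f\|_{\mathcal D'},\qquad\sum_{j=0}^J\tau_j^{-\theta}\nu_{lj}=\mu_{lJ}. \tag{10}
$$

On $|\xi|\le\ell^{-4}$, put $w(\xi)=(1-\ell^8\xi^2)^{\lceil\ell\rceil}$. Considering separately whether $1-\ell^8\xi^2$ is above or below $\exp(-1)$ shows that $|w^{(k)}|\lesssim w+1/n$ for $k\le M$. Define
$$
G_0=c_n(w+1/n)\,d\xi\otimes\lambda_0,\qquad
H_{jm}=c_n\sum_{i,k}c_{mik}\,(-\partial_\xi)^k\{\xi^{m-i}w(\xi)\}\,d\xi\otimes\nu_{lj},
$$
where $c_n\lesssim1$ normalizes $G_0$.

Part (i) follows from Step 1, the bound $\lambda_0\{b\}\ge c\ell^{-2}$, and (10). Part (ii) follows from (6) and (10). For (iii), integrate (8) against $c_nw$, replace $\mathcal F_l$ by $\mu_{lJ}$ using (6) and (9), and integrate by parts in $\xi$. There are no boundary terms. The term $1/n$ in $G_0$ contributes an error $\lesssim1/n\le\tau_J^{1-\theta}$. □

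*Proof of Theorem 2. Step 1: scales.* Put $\delta=n^{-e_*}$ and $\Delta=\epsilon_n\delta$, where $\epsilon_n=\ell^{-C_2}$. The constant $C_2$ is chosen last, and the exponents implicit in $\lesssim$ do not depend on it.

Let $J\ge0$ be the least integer with $\delta\tau_J^{1-\theta}\le n^{-1/2}$. Since $e_*\ge\theta/2$, we have $\tau_J\ge cn^{-1/2}$, so Lemma 2 applies and $J=O(\ell)$. Define
$$
h_j=(n\delta\tau_j^{1-\theta})^{-2},\qquad A_j=\ell^{-7}\delta\tau_j^{-\theta}.
$$
Then $h_j\le h_J\asymp1/n$, and
$$\delta\tau_j^{-\theta}\le Ch_j^s,\qquad0\le j\le J. \tag{11}$$
Indeed, both sides are geometric in $j$. The inequality at $j=0$ follows from $e_*\ge e_2$, and at $j=J$ from $e_*\ge e_1$.

*Step 2: priors.* At level $j$, cover $[0,1]$ by consecutive cells $I_{jk}$ of length $h_j$. Let $\Lambda_{jk}$ equal one on $I_{jk}$ and decrease linearly to zero over a distance $h_j$ on either side.

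Choose a smooth function $\chi$ with $\chi(\sigma)=\sigma$ for $|\sigma|\le2\ell$ and $|\chi|\le3\ell$, whose derivatives of orders $1,\dots,M$ are bounded by a constant. For $\sigma_{jmk}\in\mathbb R$ and $\omega_{jmk}\in[-1,1]$, put
$$
\alpha(T)=\sum_{j,m,k}A_j\Lambda_{jk}(T)\chi(\sigma_{jmk}),\qquad
G_T=G_0+\ell^{-C_1}\sum_{j,m,k}\mathbf 1(T\in I_{jk})\,\omega_{jmk}H_{jm}.
$$
By Lemma 2(i), we can fix $C_1$ so that $G_T$ is always a probability measure with $G_T\ge G_0/2$. By (11), the supremum norm and the Hölder constant of $\alpha$ are $O(\ell^{-5})$. Every realization is therefore admissible.

Let $f(\sigma)=1/(\pi\cosh\sigma)$, so that $|f^{(m)}|\le Cf$ for $m\le M$. For $\beta\in\{0,\Delta\}$, let $\beta'$ denote the other value. For $t\in[0,1]$, take the pairs $(\sigma_{jmk},\omega_{jmk})$ to be independent, with densities
$$
\frac12\big\{f(\sigma)+t\varrho_{jm}\,\omega\,(-1)^mf^{(m)}(\sigma)\big\},\qquad
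\varrho_{jm}=\frac{3\ell^{C_1}(\beta'-\beta)^m\tau_j^{-\theta}}{m!\,A_j^m}. \tag{12}
$$
We have $|\varrho_{jm}|\lesssim\epsilon_n$. For large $C_2$, the ratio $\Xi$ of (12) to $f/2$ lies in $[1/2,3/2]$. For each $\sigma$, its average over $\omega\in[-1,1]$ is one.

Given these variables and the $T_i$, let the observations be independent with densities
$$
q_i=\frac12p(\beta,\alpha(T_i);G_{T_i})+\frac t2p(\beta,\alpha(T_i);G_0)+\frac{1-t}2p(\beta',\alpha(T_i);G_0). \tag{13}
$$
Call the resulting law of the sample $\mathbb Q_{\beta,t}$. The law $\mathbb Q_{\beta,1}$ has coefficient $\beta$ and mixing measure $(G_T+G_0)/2$, so it is one of the two laws required. The others serve only as intermediate laws in the chain
$$\mathbb Q_{0,1},\quad\mathbb Q_{0,0},\quad\mathbb Q_{\Delta,0},\quad\mathbb Q_{\Delta,1}.$$

*Step 3: a bound for pair terms.* Write $F=\prod_iq_i(o_i)$, and let $F_{-i}$ be the product with factor $i$ omitted. We shall write the derivative of the mixture density along each link as the prior expectation of $FS$, for a suitable $S$. Its $L^1$ norm is then at most $\mathbf E|S|$, with the expectation taken over the prior and the sample.

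By a *pair sum of level $j$* we mean an expression
$$
\sum_{i\ne i',\ |T_i-T_{i'}|\le2h_j}\frac{g_{ii'}(o_i)}{q_i(o_i)}\,\frac{\tilde g_{ii'}(o_{i'})}{q_{i'}(o_{i'})},
$$
in which $g_{ii'}$ and $\tilde g_{ii'}$ may depend on the $T$'s and the prior variables, each integrates to zero, and
$$\|g_{ii'}\|_*\|\tilde g_{ii'}\|_*\lesssim\epsilon_n\delta\tau_j^{1-\theta}. \tag{14}$$
Terms belonging to different unordered pairs are conditionally orthogonal. Also $p_*\lesssim q_i$, and the expected number of pairs is at most $4n^2h_j$. The second moment of a pair sum is therefore
$$\lesssim n^2h_j\,\epsilon_n^2\delta^2\tau_j^{2-2\theta}=\epsilon_n^2. \tag{15}$$

*Step 4: the outer links.* Differentiate the density of $\mathbb Q_{\beta,t}$ in $t$, and consider the contribution of the prior factor $(j,m,k)$. We drop these indices from $\sigma$ and $\omega$. For $T_i\in I_{jk}$, put
$$g_i=\partial_\omega q_i=\tfrac12\ell^{-C_1}p(\beta,\alpha(T_i);H_{jm}),$$
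which does not depend on $\omega$. Integration by parts gives
$$
\int_{-1}^1\omega F\,d\omega=\int_{-1}^1\frac{1-\omega^2}2\sum_{i:\,T_i\in I_{jk}}g_iF_{-i}\,d\omega .
$$
Next integrate by parts in $\sigma$, stopping whenever the derivative falls on $F_{-i}$:
$$
\int(-1)^mf^{(m)}g_iF_{-i}\,d\sigma
=\int f\,(\partial_\sigma^mg_i)F_{-i}\,d\sigma
+\sum_{l=0}^{m-1}\int(-1)^{m-1-l}f^{(m-1-l)}(\partial_\sigma^lg_i)\,\partial_\sigma F_{-i}\,d\sigma . \tag{16}
$$
By Lemma 2(ii),
$$\|\partial_\sigma^lg_i\|_*\lesssim\tau_j,\qquad\|\partial_\sigma^mg_i\|_*\lesssim A_j\tau_j,\qquad\|\partial_\sigma q_{i'}\|_*\lesssim A_j.$$
All these functions integrate to zero in $o$, and $\partial_\sigma q_{i'}=0$ unless $|T_i-T_{i'}|\le2h_j$.

Multiply (16) by $\varrho_{jm}$, and divide by $\Xi$ to express the integrals as expectations under (12). After summation over $k$ and $i$, each term of the last sum in (16) gives a pair sum of level $j$.

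In the first term of (16), split the weight as
$$\frac{1-\omega^2}2=\frac\Xi3+\Big(\frac{1-\omega^2}2-\frac\Xi3\Big).$$
For each $\sigma$, the bracket is bounded and has integral zero in $\omega$. It therefore has a bounded primitive vanishing at $\pm1$. One more integration by parts in $\omega$ turns its contribution into a bounded weight times $\varrho_{jm}(\partial_\sigma^mg_i)\,\partial_\omega F_{-i}$. This again gives a pair sum.

The weight $\Xi/3$ leaves the prior expectation of $(\varrho_{jm}/3)(\partial_\sigma^mg_i)F_{-i}$. Combine these terms, over all $(j,m,k)$, with the derivative of (13). We find that $S$ is a sum of $O(\ell)$ pair sums and the term $\sum_iB_i(o_i)/q_i(o_i)$, where
$$
B_i=\frac12\{p(\beta,\alpha(T_i);G_0)-p(\beta',\alpha(T_i);G_0)\}+\sum_{j,m}\frac{\varrho_{jm}}3\,\partial_\sigma^mg_i .
$$
In each summand, $\sigma$ and $g_i$ refer to the index $(j,m,k)$ with $T_i\in I_{jk}$.

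We always have $\int B_i=0$ and $\|B_i\|_*\lesssim1$. Except with probability $O(\ell/n^2)$, all the variables $\sigma$ in this sum satisfy $|\sigma|<2\ell$. On that event, by the choice of $\varrho_{jm}$, the sum equals
$$
\frac12\sum_{m=1}^M\frac{(\beta'-\beta)^m}{m!}\sum_{j=0}^J\tau_j^{-\theta}\partial_\alpha^mp(\beta,\alpha(T_i);H_{jm}).
$$
Lemma 2(iii) and Taylor's theorem in $\beta$ then give
$$\|B_i\|_*\lesssim\Delta\tau_J^{1-\theta}+\Delta^{M+1}\le2\epsilon_nn^{-1/2}.$$
By conditional independence, $\sum_iB_i/q_i$ has second moment $\lesssim\epsilon_n^2+1/n$. Combining this with (15) and integrating over $t$ yields
$$\operatorname{TV}(\mathbb Q_{\beta,1},\mathbb Q_{\beta,0})\lesssim\epsilon_n+n^{-1/2}.$$

*Step 5: the middle link.* The laws $\mathbb Q_{0,0}$ and $\mathbb Q_{\Delta,0}$ have the same prior, under which each $\omega_{jmk}$ is uniform and independent of the other variables. Interpolate linearly between their conditional densities (13). The bound $p_*\lesssim q_i$ is preserved, and the derivative of $q_i$ along this link is
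$$
\frac{\ell^{-C_1}}2\sum_{j,m,k}\mathbf 1(T_i\in I_{jk})\,\omega_{jmk}\big\{p(\Delta,\alpha(T_i);H_{jm})-p(0,\alpha(T_i);H_{jm})\big\}.
$$
The difference in braces does not depend on the $\omega$'s, integrates to zero, and has norm $\lesssim\Delta\tau_j$.

Integration by parts replaces $\omega F_{-i}$ by $\frac12(1-\omega^2)\partial_\omega F_{-i}$, and $\|\partial_\omega q_{i'}\|_*\lesssim\tau_j$. Since $\Delta\tau_j^2\le\epsilon_n\delta\tau_j^{1-\theta}$, condition (14) holds, and $S$ consists of $O(\ell)$ pair sums. Hence $\operatorname{TV}(\mathbb Q_{0,0},\mathbb Q_{\Delta,0})\lesssim\epsilon_n$.

Adding the three links gives $\operatorname{TV}(\mathbb Q_{0,1},\mathbb Q_{\Delta,1})\lesssim\epsilon_n+n^{-1/2}$, which tends to zero for large $C_2$. As shown at the start of this appendix, each of these laws is within $1/n$ of a mixture over $\mathcal P_s$ with the same $\beta$. For any estimator, the two Bayes risks in absolute error therefore sum to at least $\Delta\{1-o(1)\}$. Thus $\mathcal R_n\ge\Delta/4$. □

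## References

Aizenberg, L. (1993). *Carleman's Formulas in Complex Analysis*. Kluwer, Dordrecht.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* **60**, 567–596.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association* **89**, 1314–1328.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *The Annals of Statistics* **19**, 633–667.

Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. (2004). Least angle regression. *The Annals of Statistics* **32**, 407–499.

Fan, J. and Huang, T. (2005). Profile likelihood inferences on semiparametric varying-coefficient partially linear models. *Bernoulli* **11**, 1031–1057.

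Feng, S. and Xue, L. (2014). Bias-corrected statistical inference for partially linear varying coefficient errors-in-variables models with restricted condition. *Annals of the Institute of Statistical Mathematics* **66**, 121–140.

Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* **80**, 2105–2152.

Han, F., Ren, Z., and Zhu, Y. (2017). Pairwise difference estimation of high dimensional partially linear model. arXiv:1705.08930.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *The Annals of Statistics* **11**, 286–295.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

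Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

Wang, H., Zou, G., and Wan, A. T. K. (2013). Adaptive LASSO for varying-coefficient partially linear measurement error models. *Journal of Statistical Planning and Inference* **143**, 40–54.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters* **57**, 135–143.

You, J. and Chen, G. (2006). Estimation of a semiparametric varying-coefficient partially linear errors-in-variables model. *Journal of Multivariate Analysis* **97**, 324–341.

You, J., Zhou, Y., and Chen, G. (2006). Corrected local polynomial estimation in varying-coefficient models with measurement errors. *The Canadian Journal of Statistics* **34**, 391–410.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101**, 1418–1429.
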